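# Greedily Solvable Transportation Networks without Monge Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fixed order of the edges makes the greedy algorithm optimal for all supplies and demands exactly when it is a Monge sequence. Adler and Shamir showed that vertex elimination along such a sequence also yields optimal bases, and dual feasible trees with prescribed signatures. We determine how far these guarantees extend when the next edge is chosen by a deterministic rule that sees the earlier steps, but not the supplies, the demands or the signature. They extend exactly to the networks in which every induced subnetwork has an edge satisfying the Monge inequalities. This class contains a $4\times4$ network with no Monge sequence. With costs in $\{0,1,2\}$, recognizing the class is coNP-complete, and for every $n$ divisible by 5 it contains an $n\times n$ network on which at least $2^{n/5}$ fixed orders are needed to solve all problems. For complete bipartite networks with no tie in any $2\times2$ submatrix, membership is decided by the submatrices of size at most $4\times4$. On an $n\times n$ member of this kind $n^2$ fixed orders always suffice, and for even $n$ more than $n/6$ may be needed.

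## 1 Introduction

In a transportation problem, goods held at $m$ sources must be sent to $n$ destinations at minimum total cost. The greedy algorithm takes one route at a time and ships as much as possible on it. It is most useful when the costs stay fixed while supplies and demands vary, since the choice of routes can then be planned once for all problems.

The usual plan is a fixed order of the edges. Hoffman [14] proved that an order is optimal for all supplies and demands if and only if it is a *Monge sequence*. Shamir and Dietrich [15] extended this to networks with forbidden edges. A Monge sequence can be found in polynomial time if one exists [4, 15]. Adler, Hoffman and Shamir [1] settled the corresponding questions for feasibility. See [6] for a survey.

The closest work to ours is that of Adler and Shamir [2], who recast the greedy algorithm as vertex elimination: each step takes an edge and removes one of its endpoints. With a Monge sequence, their algorithms find an optimal basis for every feasible problem. They also find a dual feasible spanning tree for every valid *signature*, that is, every attainable vector of source degrees. They proved that no other order has either property.

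These converses concern fixed orders, and vertex elimination does not need one. The north-west corner rule, for instance, is usually described as moving down or to the right according to which endpoint was just exhausted. That particular rule can be rewritten as a fixed order. We ask whether every rule that is always optimal can be replaced by a fixed order, or at least by a few orders. Our main results are as follows.

- In section 3 we characterize the networks on which some deterministic rule, which sees only the past steps, has the guarantees of [2]. We call them *hereditarily Monge*. Adaptivity gains nothing for feasibility, but for optimality it helps already on a $4\times4$ network.
- In section 4 we construct hereditarily Monge $n\times n$ networks, for $n$ divisible by 5, that need at least $2^{n/5}$ fixed orders. Fewer than $4^n$ always suffice. We also prove that recognizing the class is coNP-complete. Both constructions use three cost values and no forbidden edges. With two values and no forbidden edges, adaptivity gains nothing.
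- In section 5 we consider networks with no forbidden edges and no tied $2\times2$ submatrices. Such a network is hereditarily Monge if and only if all its subnetworks of size at most $4\times4$ are. The size cannot be reduced.
- In section 6 we show that $mn$ explicit orders replace the adaptive rule on these tie-free networks. For even $n$ we give a tie-free $n\times n$ example that needs more than $n/6$ orders.

Several ideas used here have earlier counterparts. Our Monge edges are weighted versions of the bisimplicial edges of Golumbic and Goss [13]. Derigs, Goecke and Schrader [9] used such edges for the assignment problem, deleting both endpoints at each step. The hereditary condition resembles Alcalde's $\alpha$-reducibility for stable matchings [3], and fixed and adaptive orders are also distinguished in the theory of priority algorithms [5]. Geometrically, fixed orders correspond to pulling triangulations of a product of two simplices [8]. Ceballos, Padrol and Sarmiento [7] proved a local-to-global theorem for triangulations of this product. It concerns extendability, and involves faces whose dimension grows with $\min(m,n)$.

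## 2 Preliminaries

We mostly follow the notation of [2]. A *network* $N=(G,C)$ consists of a connected bipartite graph $G=(I,J;E)$ and real edge costs $C_{ij}$. It has $m=|I|$ sources, $n=|J|$ destinations and $p=|E|\ge1$ edges. It is *unrestricted* if $G$ is complete bipartite. A *subnetwork* $N[U]$ is induced by a set $U$ of vertices. We require it to have an edge, but it need not be connected. A *hole* is an induced cycle of length at least six.

Given nonnegative *excesses* $e_v$, the transportation problem is

$$\min \sum_{ij\in E}C_{ij}x_{ij}\quad\text{subject to}\quad \sum_{w:\,vw\in E}x_{vw}=e_v\ \ (v\in I\cup J),\qquad x\ge0 .$$

We call $e$ *feasible* if these constraints have a solution. A spanning tree is *dual feasible* if there are potentials $u_v$ with $u_i+u_j\le C_{ij}$ on all edges and with equality on the tree. A feasible solution supported on such a tree is optimal, and the tree is then an *optimal basis*. The *signature* of a spanning tree is the vector of its degrees at the sources. A vector is a *valid signature* if it arises in this way.

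For an order $S$ of the edges, GREEDY($S$) goes through the edges in that order. On edge $rs$ it sets $x_{rs}=\min\{e_r,e_s\}$ and subtracts this amount from both excesses. We say that $S$ *solves* $e$ if the result is an optimal solution. Let $g(N)$ be the least number of orders such that every feasible $e$ is solved by at least one of them.

Let $ij$, $il$ and $kj$ be three distinct edges. We shall repeatedly consider the conditions

$$kl\in E, \tag{2.1}$$

$$C_{ij}+C_{kl}\le C_{il}+C_{kj}. \tag{2.2}$$

An order has the *Z property* if (2.1) holds whenever $ij$ precedes both $il$ and $kj$. It is a *Monge sequence* if (2.2) then holds as well. The following facts are known.

**Theorem 2.1**

- (a) [14, 15] *An order solves every feasible $e$ if and only if it is a Monge sequence. Thus $g(N)=1$ if and only if $N$ has a Monge sequence.*
- (b) [1, 15] *An order gives a feasible solution for every feasible $e$ if and only if it has the Z property. A bipartite graph has such an order if and only if it has no hole.*
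- (c) [4, 15] *For $m\le n$, the existence of a Monge sequence can be decided in $O(pm\log n)$ steps.*

All our bounds on $g(N)$ in terms of specific solutions use the next observation. Its second sentence is the flow version of [2, Lemma 3.1].

**Lemma 2.2** *Let $x$ be a feasible solution. GREEDY($S$) outputs $x$ if and only if every edge $f$ has an endpoint at which no edge later than $f$ carries positive flow. In that case, the earliest edge of any path with positive flows is one of its end edges.*

**Proof.** Suppose the algorithm has agreed with $x$ on all edges before $f$. The remaining excess at an endpoint of $f$ is $x_f$ plus the flow on the later edges at that endpoint. The smaller of the two remaining excesses therefore equals $x_f$ exactly when the stated condition holds. If the earliest edge of a path were an inner edge, it would violate the condition at both endpoints. ■

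## 3 Adaptive Vertex Elimination

A vertex is *active* until it is eliminated, and an edge is active while both its endpoints are. We write $d_v$ for the degree of $v$ in the active graph.

A *selection rule* $R$ is a deterministic procedure that names an active edge. It may use the network and the history of the run: the edges chosen, the vertices eliminated and the amounts shipped, if any. It is not given the excesses or the signature.

```
algorithm ELIMINATION(R);
begin
    B ← ∅;
    while there is an active edge do
    begin
        let rs be the edge named by R, with r ∈ I and s ∈ J;
        B ← B ∪ {rs};
        eliminate one of r and s
    end
end
```

We use the two ways of choosing the eliminated vertex that were introduced in [2].

- *The excess version.* Ship $\min\{e_r,e_s\}$ on $rs$, update the excesses, and eliminate the endpoint whose excess was smaller. In case of a tie, eliminate $s$ if $d_s=1$, and $r$ otherwise.
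- *The signature version*, with input $\sigma$. If $d_s=1$, eliminate $s$. Otherwise, eliminate $r$ if $d_r=1$ or if $B$ now has $\sigma_r$ edges at $r$. In the remaining case eliminate $s$.

A step is *proper* unless it keeps an endpoint of degree one while eliminating an endpoint of larger degree. This is property VE.2 of [2]. A run is proper if all its steps are. Every run of the signature version is proper.

An edge $ij$ of a subnetwork is *bisimplicial* if (2.1) holds for all other edges $il$, $kj$ of that subnetwork. It is a *Monge edge* of the subnetwork if both (2.1) and (2.2) hold for all such edges. We call $N$ *hereditarily Monge* if every subnetwork has a Monge edge. A network with a Monge sequence has this property, since the earliest edge of each subnetwork is a Monge edge of it.

**Lemma 3.1** *If the active graph is connected, then a proper step on a bisimplicial edge leaves it connected.*

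**Proof.** We may assume that there are at least three active vertices. Let $ij$ be the edge, and by symmetry let $i$ be eliminated. The degrees of $i$ and $j$ are not both one, so properness gives $d_j>1$. Any neighbor $k\ne i$ of $j$ is adjacent to all neighbors of $i$, and can replace $i$ in any path. ■

**Lemma 3.2** *If a proper run always chooses a Monge edge of the active subnetwork, then its final set $B$ is a dual feasible spanning tree.*

**Proof.** We use induction on the number of vertices, the case of a single edge being trivial. Let $ij$ be the first edge, and by symmetry let $i$ be eliminated. By Lemma 3.1 and induction, $B-\{ij\}$ is a dual feasible spanning tree of the remaining network, with potentials $u$. It contains an edge $kj$. Set $u_i=C_{ij}-u_j$. For every other edge $il$,

$$u_i+u_l=C_{ij}-C_{kj}+u_k+u_l\le C_{ij}-C_{kj}+C_{kl}\le C_{il}. \qquad ■$$

The exchange arguments in the next proof are those of [14] and [2, Theorem 6.2]. We repeat them to show that they need no global order.

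**Proposition 3.3** *Suppose $R$ always names a Monge edge of the active subnetwork. Then the excess version finds an optimal solution and an optimal basis for every feasible $e$. The signature version finds a dual feasible spanning tree with signature $\sigma$ for every valid $\sigma$.*

**Proof.** Consider a step on $rs$ in the excess version, and suppose the current problem is feasible. Take a feasible solution that maximizes $x_{rs}$. If $x_{rs}<\min\{e_r,e_s\}$, then some other edges $rl$ and $ks$ carry flow. Moving a little of it to $rs$ and $kl$ increases $x_{rs}$, a contradiction. Hence the problem left after the step is feasible. Feasibility also implies that a vertex of degree one has no more excess than its neighbor, so the step is proper. The output is thus feasible and supported on $B$, and Lemma 3.2 applies.

For the signature version, suppose the active graph has a spanning tree $T$ whose signature equals the degrees still required. We show that $T$ can be chosen to contain $rs$ and to have the eliminated vertex as a leaf. Deleting that leaf then preserves the supposition.

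If $rs\notin T$, add it and remove the other edge at $r$ on the resulting cycle. If $d_s=1$, or if the algorithm eliminates $r$, the eliminated vertex is now a leaf. Otherwise $T$ has an edge $rl$ with $l\ne s$. Replace each edge $ks$ of $T$ with $k\ne r$ by $kl$. This gives a spanning tree with the same signature in which $s$ is a leaf. Hence the final $B$ has signature $\sigma$, and it is dual feasible by Lemma 3.2. ■

We now show that no selection rule succeeds on a larger class. Suppose that $N[U]$ has no Monge edge. For each of its edges $ij$, fix a *witness*: a pair of edges $il$, $kj$ of $N[U]$ for which (2.1) or (2.2) fails. We may assume that $N[U]$ has no isolated vertices.

**Proposition 3.4** *If the excess version with some rule $R$ is optimal for every feasible, strictly positive $e$, then $N$ is hereditarily Monge.*

**Proof.** Suppose not, and take $U$ as above. Let $0<\varepsilon<1/(4p)$. For each edge $ij$ of $N[U]$, define a flow $y^{ij}$ by putting $\varepsilon$ on every edge of $N[U]$ and $\varepsilon^2$ on every other edge, and then adding 1 on both edges of the witness of $ij$. Its excess vector $e^{ij}$ is feasible and strictly positive.

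These vectors agree outside $U$, where the excesses total at most $2p\varepsilon^2$. Until an edge of $N[U]$ is chosen, every vertex of $U$ keeps an excess of at least $\varepsilon-2p\varepsilon^2>2p\varepsilon^2$. Up to that moment no vertex of $U$ is eliminated, and the history is the same for all the vectors $e^{ij}$. Consequently $R$ chooses the same first edge of $N[U]$ on all of them. Call this edge $ij$, and let $il$, $kj$ be its witness. On input $e^{ij}$ the output satisfies $x_{ij}\ge1$, and by optimality it costs no more than $y^{ij}$.

The edge $ij$ may depend on $\varepsilon$, but one edge occurs for a sequence $\varepsilon\to0$. Take a limit point of the corresponding outputs. It is a feasible solution for unit excesses at $i,j,k,l$ and zero excesses elsewhere. It has $x_{ij}=1$ and costs at most $C_{il}+C_{kj}$. Its other unit must be shipped on $kl$, so both (2.1) and (2.2) hold. This contradicts the choice of the witness. ■

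**Proposition 3.5** *Suppose that, with some rule $R$, the signature version finds a dual feasible spanning tree with signature $\sigma$ for every valid $\sigma$. Then $N$ is hereditarily Monge.*

**Proof.** We study the runs of ELIMINATION($R$) in which the eliminated endpoints are chosen freely.

Suppose a partial run has chosen $B$ and has left a connected active graph $H$ with at least one edge. Let $T$ be a spanning tree of $H$. Restoring the eliminated vertices in reverse order shows that $B\cup T$ is a spanning tree of $G$. On the signature of this tree, the signature version reproduces the partial run. Indeed, at each step the surviving endpoint still has an edge of $B\cup T$ to come, and the eliminated endpoint has none.

We claim that every edge chosen in a proper run is bisimplicial in the active graph. Consider the first failure, with chosen edge $ij$, active edges $il$ and $kj$, and $kl\notin E$, where $i,k\in I$. The active graph $H$ is connected by Lemma 3.1. Following [2, Theorem 6.4], extend $ij$, $il$ and all active edges at $k$ to a spanning tree $T$ of $H$. On the signature of $B\cup T$, the signature version reaches $H$ and chooses $ij$. Eliminating $i$ leaves $i$ with too few edges, and eliminating $j$ leaves $k$ with too few. This contradiction proves the claim.

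Every proper run therefore keeps the active graph connected. Applying the first observation just before the last step, we see that every proper run produces a dual feasible spanning tree.

Now suppose $N[U]$ has no Monge edge. Let $W$ be a set of active vertices that induces no isolated vertex. We can *protect* $W$, by eliminating only vertices outside it, until $R$ chooses an edge inside $W$. This can be done with proper steps, because the endpoint in $W$ of an edge leaving $W$ has degree at least two.

Protect $U$ until an edge $ij$ of $N[U]$ is chosen, and let $il$, $kj$ be its witness. By the claim $kl\in E$, so (2.2) fails. Eliminate $i$. Protect $\{j,k,l\}$ until $kj$ or $kl$ is chosen, and eliminate the endpoint other than $k$. Protect the two remaining vertices until their edge is chosen, and finish the run properly. The resulting tree contains $ij$, $kj$ and $kl$, so its potentials satisfy

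$$u_i+u_l=C_{ij}-C_{kj}+C_{kl}>C_{il}.$$

This contradicts dual feasibility. ■

Together, the three propositions give the characterization.

**Theorem 3.6** *The following are equivalent.*

- *(a) $N$ is hereditarily Monge.*
- *(b) With some selection rule, the excess version is optimal for every feasible $e$.*
- *(c) With some selection rule, the signature version finds a dual feasible spanning tree with signature $\sigma$ for every valid $\sigma$.*

*When they hold, any rule that names Monge edges serves for both (b) and (c).* ■

Such a rule can be implemented in polynomial time by testing the active edges directly. If only feasibility is required, adaptivity does not enlarge the class.

**Corollary 3.7** *If some selection rule gives a feasible solution for every feasible $e$, then so does some fixed order.*

**Proof.** Apply Theorem 3.6 with all costs zero. A hole has no bisimplicial edge, so $G$ has no hole. Now use Theorem 2.1(b). ■

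For optimality the situation is different. Consider the unrestricted networks with cost matrices

$$D=\begin{pmatrix}3&1&4&9\\1&0&1&4\\4&1&0&1\\9&4&1&3\end{pmatrix},\qquad D'=\begin{pmatrix}3&1&4&9\\1&0&-10&4\\4&1&0&1\\9&4&1&3\end{pmatrix}.$$

Here and below, adding a constant to all costs makes them nonnegative without affecting any claim.

**Proposition 3.8** *$D$ has no Monge edge, but each of its proper subnetworks has one. $D'$ is hereditarily Monge, but has no Monge sequence.*

**Proof.** We have $D_{ij}=(i-j)^2$, except that 3 is added at positions 11 and 44. For $i<k$ and $j<l$ this gives

$$D_{il}+D_{kj}-D_{ij}-D_{kl}=2(k-i)(l-j)-3c,$$

where $c$ counts the positions 11 and 44 among $ij$ and $kl$. The value is $-1$ for the blocks $\{1,2\}^2$ and $\{3,4\}^2$, and is positive otherwise.

The edges 11 and 44 violate (2.2) in these two blocks. Any other edge $ij$ satisfies $i<4,\ j>1$ or $i>1,\ j<4$. It then violates (2.2) in $\{i,4\}\times\{1,j\}$ or in $\{1,i\}\times\{j,4\}$, respectively. So $D$ has no Monge edge. Note that for $ij\ne23$ the block just named avoids the edge 23.

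By symmetry, we may assume that a proper subnetwork of $D$ omits a row or a column numbered 1 or 2. Its upper left entry is then a Monge edge, unless the subnetwork is $\{3,4\}^2$, in which 34 is one.

In $D'$, the edge 23 is a Monge edge of every subnetwork that contains it. Every other subnetwork is a proper subnetwork of $D$. Hence $D'$ is hereditarily Monge. Finally, in any order, the earliest edge other than 23 precedes the rest of a block in which it violates (2.2). ■

## 4 Networks with Three Cost Values

Let $H$ be a bipartite graph on $I\cup J$, and let $M$ be a matching of source–destination pairs that are not edges of $H$. Define $N(H,M)$ to be the unrestricted network with cost 0 on $M$, cost 1 on $H$, and cost 2 elsewhere.

**Lemma 4.1** *$N(H,M)$ is hereditarily Monge if and only if every hole of $H$ contains both vertices of some pair in $M$.*

**Proof.** Assume the condition, and consider a subnetwork on $U$. If $U$ contains a pair of $M$, that pair is a Monge edge: the left side of (2.2) is at most 2, and the right side is at least 2.

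Otherwise $H[U]$ has no hole. If it has no edge, all costs in the subnetwork are equal. If it has an edge, Theorem 2.1(b), applied to a component, provides a bisimplicial edge $ij$ of $H[U]$. When $il$ and $kj$ both lie in $H$, both sides of (2.2) equal 2. In all other cases the left side is at most 3 and the right side is at least 3. So $ij$ is a Monge edge.

Conversely, let $U$ be the vertex set of a hole that contains no pair of $M$. For any source $i$ and destination $j$ in $U$, choose edges $il$ and $kj$ of the hole with $l\neq j$ and $k\neq i$. The right side of (2.2) is 2. Since the hole contains no 4-cycle, $ij$ and $kl$ are not both in $H$, and the left side is at least 3. ■

**Theorem 4.2** *Every hereditarily Monge network satisfies $g(N)\le2^{m+n-2}$. For every $n$ divisible by 5, there is an unrestricted hereditarily Monge $n\times n$ network with costs in $\{0,1,2\}$ and $g(N)\ge2^{n/5}$.*

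**Proof.** Fix a rule that names a Monge edge determined by the active set. The sequence of edges in a run is determined by the first $m+n-2$ choices of an endpoint. For each such sequence, take an order that begins with it. GREEDY with this order reproduces the run, which proves the upper bound.

For the lower bound, let $n=5q$ and let $H$ consist of $q$ disjoint cycles of length ten. Label each cycle $v_0,\dots,v_9$, and put its pair $v_0v_5$ into $M$. By Lemma 4.1, $N(H,M)$ is hereditarily Monge.

Delete either $v_0$ or $v_5$ from each cycle, and put one unit of flow on every edge of the remaining $q$ paths. The excess vectors of these flows give $2^q$ problems. In each problem, every edge of cost 0 has an endpoint with zero excess, and the usable edges of cost 1 form a forest. The defining flow is therefore the only optimal solution.

Suppose one order solves two of these problems. In some cycle, one of them uses the path $v_1v_2\cdots v_9$ and the other uses $v_6\cdots v_9v_0\cdots v_4$. The inner edges of the first path run from $v_2$ to $v_8$. Those of the second run from $v_7$ through $v_0$ to $v_3$. Together they cover the cycle. Hence the earliest edge of the cycle is an inner edge of one of the paths, contrary to Lemma 2.2. ■

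The same lemma shows that Theorem 2.1(c) has no polynomial analogue for the larger class, unless P = NP. The reduction adapts the one of Gabow, Maheshwari and Osterweil [11] for paths that avoid forbidden pairs.

**Theorem 4.3** *Deciding whether a network with rational costs is hereditarily Monge is coNP-complete. It remains so for unrestricted networks with costs in $\{0,1,2\}$.*

**Proof.** A subnetwork with no Monge edge certifies a negative answer, so the problem is in coNP.

We reduce from 3-SAT [12]. Take a formula with $q\ge3$ clauses, and create a source $h_c$ for each clause $c$, with indices modulo $q$. For each of the three literals of clause $c$, join $h_c$ to $h_{c+1}$ by a path of length $6q+2$ with new inner vertices. This defines $H$.

Say that two paths *conflict* if they belong to the same clause or represent complementary literals. For each two conflicting paths, put into $M$ a pair consisting of an inner source of one and an inner destination of the other. Each path has fewer than $3q$ conflicts and at least $3q$ inner vertices of each kind, so the pairs can be chosen disjoint.

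A cycle of $H$ consists either of two paths of one clause, or of one path from every clause. All these cycles are holes. A cycle contains a pair of $M$ exactly when two of its paths conflict. Thus a hole with no such pair exists exactly when one can choose a literal from each clause without choosing complementary literals. By Lemma 4.1, $N(H,M)$ is hereditarily Monge if and only if the formula is unsatisfiable. ■

For unrestricted networks, three values are necessary in both theorems.

**Proposition 4.4** *An unrestricted hereditarily Monge network with at most two cost values has a Monge sequence.*

**Proof.** After an increasing affine change of costs, the network is $N(H,\emptyset)$ for some $H$. By Lemma 4.1, $H$ has no hole. List its edges in an order with the Z property for $H$, component by component, and then list the remaining edges.

Suppose $ij$ precedes $il$ and $kj$. If $ij\notin H$, the right side of (2.2) is 4. If all three edges lie in $H$, so does $kl$, and both sides equal 2. In the remaining case the left side is at most 3 and the right side is at least 3. ■

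## 5 Tie-Free Networks

Call a network *tie-free* if it is unrestricted and

$$C_{ij}+C_{kl}\ne C_{il}+C_{kj}\qquad\text{whenever } i\ne k \text{ and } j\ne l .$$

The networks $D$ and $D'$ are tie-free. An *obstruction* is a tie-free network that has no Monge edge, although each of its proper subnetworks has one. It has at least two vertices on each side. The hardness proof above used long holes. We now show that obstructions are always small.

In a tie-free network, for distinct sources $i,k$, let $\pi(i,k)$ be the unique destination $l$ that minimizes $C_{il}-C_{kl}$. For distinct destinations $j,l$, let $\rho(j,l)$ be the unique source $k$ that minimizes $C_{kj}-C_{kl}$. Then $ij$ is a Monge edge if and only if $\pi(i,k)=j$ for all $k\ne i$. Equivalently, $\rho(j,l)=i$ for all $l\ne j$. In particular, a tie-free network with at most two sources has a Monge edge. Note also that deleting sources does not change $\pi$.

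**Lemma 5.1** *In an obstruction with $m\ge5$, there are a permutation $\alpha$ of $I$ with a single cycle and an injection $\mu:I\to J$ such that, for all $k\ne i$,*

$$\pi(i,k)=\mu(i)\iff k\ne\alpha(i).$$

**Proof.** For each source $r$, choose a Monge edge of the network with $r$ deleted, and let $\phi(r)$ be its source. Put $i=\phi(r)$. Then $\pi(i,k)$ has a common value for all $k\notin\{i,r\}$. The value $\pi(i,r)$ is different, since the whole network has no Monge edge. As $m-1\ge3$, the exceptional source $r$ is determined by $i$. Hence $\phi$ is a permutation without fixed points. Let $\alpha=\phi^{-1}$, and let $\mu(i)$ be the common value.

Let $X$ be a union of cycles of $\alpha$ with $|X|\ge3$. For each $i\in X$, the set $X$ contains $\alpha(i)$ and a third source, and $\pi(i,\cdot)$ differs on these two. So $N[X\cup J]$ has no Monge edge, which forces $X=I$. If all cycles of $\alpha$ had length two, two of them would give such a set with $|X|=4<m$. Thus some cycle has length at least three, and it is all of $I$.

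It remains to show that $\mu(i)\ne\mu(k)$ for $i\ne k$. If neither source is the image of the other under $\alpha$, then $\mu(i)=\pi(i,k)\ne\pi(k,i)=\mu(k)$. Otherwise, say $k=\alpha(i)$, put $h=\alpha(k)$, and suppose $\mu(i)=\mu(k)=j$. Then $\pi(k,i)=\pi(i,h)=j$. So $l=j$ minimizes both $C_{kl}-C_{il}$ and $C_{il}-C_{hl}$, and therefore their sum. This says $\pi(k,h)=\mu(k)$, contrary to $h=\alpha(k)$. ■

**Theorem 5.2** *A tie-free network is hereditarily Monge if and only if every subnetwork with at most four sources and at most four destinations has a Monge edge.*

**Proof.** A minimal subnetwork with no Monge edge is an obstruction. We must therefore show that no obstruction has five or more vertices on one side. Suppose one does, say $m\ge5$.

Lemma 5.1 gives $n\ge m$, so the lemma also applies with the two sides exchanged. Hence $m=n$, and there are a permutation $\beta$ of $J$ without fixed points and a bijection $\nu:J\to I$ such that, for all $l\ne j$,

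$$\rho(j,l)=\nu(j)\iff l\ne\beta(j).$$

Label each side by the integers modulo $n$, so that $\alpha(t)=t+1$ and $\mu(t)=t$. Subtracting a constant from each row changes none of the inequalities (2.2), so we may assume $C_{tt}=0$ for all $t$. Since $\pi(t,k)=t$ for $k\notin\{t,t+1\}$, we have

$$C_{kl}\le C_{kt}+C_{tl}\qquad\text{for all } t,\text{ all } k\ne t+1\text{ and all } l. \tag{5.1}$$

For $k=t$ this is a trivial equality.

It follows from (5.1) that $\rho(t,l)\in\{t,t+1\}$ for all $l\ne t$. Applying (5.1) with $t+1$ in place of $t$, and with $k=l=t$, gives $0\le C_{t,t+1}+C_{t+1,t}$. Therefore

$$\rho(t,t+1)=t. \tag{5.2}$$

We also have $\nu(t)\in\{t,t+1\}$. As $\nu$ is a bijection, $\nu(t)=t+1$ forces $\nu(t+1)=t+2$. So only two cases are possible.

*Case I: $\nu(t)=t+1$ for all $t$.* By (5.2), $\beta(t)=t+1$. Hence $\rho(t,t+2)=t+1$, which gives

$$C_{t+1,t}+C_{t,t+2}<C_{t+1,t+2}.$$

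On the other hand, (5.1) with $t+2$ in place of $t$ gives

$$C_{t,t+1}\le C_{t,t+2}+C_{t+2,t+1}.$$

Summing both inequalities over all $t$ yields $0<0$.

*Case II: $\nu(t)=t$ for all $t$.* By (5.2), $\beta(t)\ne t+1$. Also $\rho(t,\beta(t))=t+1$, which gives

$$C_{t+1,t}+C_{t,\beta(t)}<C_{t+1,\beta(t)}. \tag{5.3}$$

Fix $t$, and consider the subnetwork with sources $t,t+1,t+2$ and destinations $t,t+1,\beta(t),\beta(t+1)$. The last destination may coincide with the first. This subnetwork is proper, so it has a Monge edge $ij$. We identify that edge by exclusion.

- If $i=t$, then $j=\pi(t,t+2)=t$, and (5.3) contradicts (2.2).
- If $i=t+1$, then $j=\pi(t+1,t)=t+1$, and (5.3) for $t+1$ contradicts (2.2).
- Hence $i=t+2$. By (5.2), $j\ne t$.
- Since $\beta(t)\notin\{t+1,\beta(t+1)\}$, we have $\rho(t+1,\beta(t))=t+1$. So $j\ne t+1$.
- By (5.3) for $t+1$, the choice $j=\beta(t+1)$ violates (2.2) with $k=l=t+1$.

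Thus $i=t+2$ and $j=\beta(t)$. Inequality (2.2), with $k=t$ and $l=t+1$, now reads

$$C_{t+2,\beta(t)}+C_{t,t+1}\le C_{t+2,t+1}+C_{t,\beta(t)}. \tag{5.4}$$

Finally, (5.1) with $t+2$ in place of $t$ gives

$$C_{t+1,\beta(t)}\le C_{t+1,t+2}+C_{t+2,\beta(t)}. \tag{5.5}$$

When we add (5.3), (5.4) and (5.5), all terms involving $\beta$ cancel, and we obtain

$$C_{t,t+1}+C_{t+1,t}<C_{t+1,t+2}+C_{t+2,t+1}.$$

This cannot hold for every $t$ modulo $n$. ■

**Corollary 5.3** *For tie-free networks, the conditions of Theorem 3.6 can be tested in $O(m^4n^4)$ steps.* ■

The network $D$ of Proposition 3.8 is a $4\times4$ obstruction, so neither of the two bounds in Theorem 5.2 can be lowered. If ties or forbidden edges are allowed, no bound exists. For a long even cycle $H$, both $N(H,\emptyset)$ and any network on the graph $H$ itself have no Monge edge, while all their proper subnetworks have one.

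## 6 Fixed Orders for Tie-Free Networks

Without ties, the exponential gap of Theorem 4.2 becomes polynomial. For a source $z$ and a destination $y$, define the reduced costs

$$C^{zy}_{ij}=C_{ij}-C_{iy}-C_{zj}+C_{zy}.$$

They vanish on all edges at $z$ or $y$. Let $S^{zy}$ list the edges by nondecreasing reduced cost, with $zy$ last among the edges of reduced cost zero. Other ties are broken arbitrarily.

**Theorem 6.1** *In a tie-free hereditarily Monge network, every feasible $e$ is solved by one of the orders $S^{zy}$. Hence $g(N)\le mn$.*

**Proof.** Run the excess version with a rule that names Monge edges. Let $x$ be its optimal output, and let $zy$ be the last edge chosen. We verify the condition of Lemma 2.2 for $x$ and $S^{zy}$. The edge $zy$ satisfies it, because it is the last edge at $z$.

For any other edge $f$, consider the endpoint that is eliminated first. It is neither $z$ nor $y$. By symmetry, suppose it is a source $i$, and write $f=il$. Any other edge $ij$ with positive flow was chosen while $i$, $l$ and $z$ were active. It was then a Monge edge, so

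$$C_{ij}+C_{zl}<C_{il}+C_{zj}.$$

The inequality is strict because there are no ties. It says that $C^{zy}_{ij}<C^{zy}_{il}$. Thus every other edge with positive flow at $i$ precedes $f$, as required. ■

A Monge sequence survives a suitable perturbation that removes all ties: subtract $\varepsilon2^{-h}$ from the cost of its $h$-th edge, for small $\varepsilon>0$. Adaptive rules behave differently.

**Corollary 6.2** *If $2^{n/5}>n^2$, the network of Theorem 4.2 is not a limit of tie-free hereditarily Monge networks.*

**Proof.** The $2^{n/5}$ unique optimal solutions used in that theorem remain the unique optimal solutions under all small changes of the costs. So its lower bound on $g(N)$ persists, and it exceeds the bound of Theorem 6.1. ■

We finish by showing that a linear number of orders can be necessary even without ties. Take sources $r_t,a_t$ and destinations $s_t,b_t$ for $t=1,\dots,q$. Define integer costs $A$ by

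$$A(r_ts_t)=-3,\qquad A(a_ts_t)=-2,\qquad A(a_tb_t)=2 .$$

Give the edges $a_tb_u$ with $t\ne u$ the distinct costs $-4^2,-4^3,\dots$, and give all other edges cost 0. Number all edges $1,2,\dots$, starting with the edges $r_tb_u$ with $t\ne u$. The network $N_q$ has costs $C$ obtained from $A$ by subtracting $2^{-h}$ on edge number $h$.

The perturbation changes the difference between the two sides of (2.2) by a nonzero amount of absolute value less than one. Hence $N_q$ is tie-free. Moreover, (2.2) holds for $C$ in either of two situations: it holds strictly for $A$, or it holds for $A$ and $ij$ has a smaller number than both $il$ and $kj$.

**Lemma 6.3** *$N_q$ is hereditarily Monge.*

**Proof.** Consider a subnetwork on $U$. Call an index $w$ *special* if both $a_w$ and $b_w$ lie in $U$. We use the first of the following cases that applies.

*Case I: $U$ contains an edge $a_tb_u$ with $t\ne u$.* The cheapest such edge has $A=-4^c$ with $c\ge2$. All other edges of the subnetwork satisfy $-4^{c-1}\le A\le2$. Since $-4^c+2<-2\cdot4^{c-1}$, it is a Monge edge.

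If Case I does not apply and $w$ is special, then $a_w$ and $b_w$ are the only vertices of their kinds in $U$.

*Case II: $U$ contains $r_t$ and $s_t$ for an index $t$ that is not special.* All other edges at $r_t$ have $A=0$. So $r_ts_t$ is a Monge edge provided that $-3+A(kl)<A(ks_t)$ for all $k\neq r_t$ and $l\neq s_t$ in $U$. For $k\ne a_t$ the right side is 0 and the left side is at most $-1$. For $k=a_t$ the right side is $-2$, and the left side is at most $-3$ because $b_t\notin U$.

*Case III: $U$ contains an edge $r_tb_u$ with $t\ne u$.* Take the one with the smallest number, which is also the smallest number in the subnetwork. Only $u$ can be special, so $s_t\notin U$, and all edges at $r_t$ have $A=0$. For $l\ne b_u$ in $U$ we have $A(kl)\le0\le A(kb_u)$. Hence $r_tb_u$ is a Monge edge.

*Case IV: some index $w$ is special.* Since Case III does not apply, the sources in $U$ are among $r_w$ and $a_w$. With at most two sources there is a Monge edge.

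*Case V: no index is special.* The only edges with $A\ne0$ are now of the form $a_ts_t$, and they form a matching. Any one of them is a Monge edge. If there are none, the edge with the smallest number is a Monge edge. ■

**Theorem 6.4** *For every even $n$, there is a tie-free hereditarily Monge $n\times n$ network with $g(N)>n/6$.*

**Proof.** Take $N_q$ with $n=2q$. Choose an index $w$, and split the other indices into two labeled, possibly empty sets $P$ and $Q$. Let $T$ be the tree with edges

$$r_ts_t\ \ (\text{all }t),\qquad r_tb_w\ \ (t\in P\cup\{w\}),\qquad a_ws_t\ \ (t\in Q\cup\{w\}).$$

Put one unit of flow on each edge of $T$, and take the resulting excesses. This defines $q2^{q-1}$ problems.

We claim that this flow is the only optimal solution. Vertices outside $T$ have zero excess and can be ignored. In a tie-free network, every optimal solution ships $\min\{e_i,e_j\}$ on a Monge edge $ij$, since otherwise the exchange in Proposition 3.3 would lower the cost. It is therefore enough to remove the leaves of $T$ one by one, each along a Monge edge of the current subnetwork.

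First remove the leaves on the edges $r_ts_t$ with $t\ne w$, using Case II of Lemma 6.3. Next remove the leaves $r_t$ with $t\in P$, in the order of the numbers of the edges $r_tb_w$, using Case III. The remaining sources are $r_w$ and $a_w$. The difference $A(r_wl)-A(a_wl)$ equals $-2$ for $l=b_w$, equals $-1$ for $l=s_w$, and equals 0 for the other remaining destinations. So we may remove $b_w$ along $r_wb_w$, and then $r_w$ along $r_ws_w$. Only the source $a_w$ is left, and the claim follows.

Now fix an order $S$, and suppose it solves the problem $(w,P,Q)$. For $t\in P$ and $u\in Q$, the tree contains the path

$$s_t,\ r_t,\ b_w,\ r_w,\ s_w,\ a_w,\ s_u,\ r_u .$$

By Lemma 2.2, $r_ws_w$ cannot precede both $r_ts_t$ and $r_us_u$. Hence the indices $t$ for which $r_ts_t$ follows $r_ws_w$ lie all in $P$ or all in $Q$.

Let $h$ be the number of these indices. At most $2^{q-h}$ splits are possible if $h\ge1$, and $2^{q-1}$ if $h=0$. As $w$ varies, $h$ takes each of the values $0,\dots,q-1$ once. So the number of our problems that $S$ solves is at most

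$$2^{q-1}+\sum_{h=1}^{q-1}2^{q-h}<3\cdot2^{q-1}.$$

More than $q/3=n/6$ orders are therefore needed. ■

## 7 Summary

When the next edge may depend on the past steps, the optimal bases and the signature trees of [2] can be obtained on exactly the hereditarily Monge networks. This class is strictly larger than the class with Monge sequences, and the size of the difference depends on ties. With three cost values, one selection rule can do the work of exponentially many fixed orders, and deciding whether a successful rule exists is coNP-complete. In unrestricted networks without ties, the $4\times4$ and smaller submatrices decide that question, and $mn$ reduced-cost orders replace the rule.

Three questions remain open. First, for tie-free hereditarily Monge $n\times n$ networks our bounds on the worst value of $g(N)$ are linear from below and quadratic from above, and we do not know the true order. Second, a Monge sequence solves each problem in $O(p)$ steps, whereas for adaptive rules we have shown only a polynomial bound. Can linear time be achieved after preprocessing? Finally, what is the complexity of recognition when edges may be forbidden, but no 4-cycle is tied?
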